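# Multi-Stage Screening Without Group Membership: The Price of Exact Fairness in a Pre-Existing Pipeline

Claude

*Autonomous unpublished manuscript*

## Abstract

A firm screens applicants with a fixed sequence of tests, each of which may behave differently on each of $m$ demographic groups. The firm may not use group membership, yet it must give all groups exactly the same error rates. Earlier work showed that memoryless and threshold policies can be useless under these requirements. We determine what the requirements cost when the policy may remember earlier results.

Our main theorem derives exact fairness from robustness to missing data. If some group-blind policy has error $\delta$ when each test result is lost with probability $\rho$, then another has error at most $(44/\rho)^{2m-2}\delta$ and satisfies Equalized Odds exactly. This holds for any number of conditionally independent tests, and the factor is optimal up to the constant $44$. It follows that, for noisy tests and fixed $m$, exact fairness raises the error by only a polylogarithmic factor. It also follows that $O((m+\log(1/\delta))/\gamma^2)$ tests of margin $\gamma$ suffice, and we prove a matching lower bound.

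We then give a randomized approximation scheme for precision and recall that keeps fairness exact and is polynomial in the number of groups. In contrast, for memoryless policies and seven groups, it is NP-hard to tell whether the best fair policy is nearly perfect or nearly useless.

## 1 Introduction

Suppose a firm decides whom to interview by running applicants through a sequence of cheap tests. Each applicant is qualified or unqualified, and the chance of passing a test depends on both qualification and demographic group. The tests already exist, their statistics are known, and none can be retaken. The firm controls only how the results are used. This is the screening model of Blum, Stangl and Vakilian [BSV22].

A firm that sees group membership can equalize error rates by randomizing differently in each group. Often it cannot see membership, or is forbidden to use it. To see the difficulty, take a single test that qualified members of two groups pass with probabilities $0.99$ and $0.98$. A common rule gives the two groups the same chance of an interview only if it ignores the test. So accuracy alone does not make exact fairness attainable.

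Adding tests does not obviously help, because every new test brings its own discrepancies. A natural plan is to start with an accurate rule and solve a linear system to cancel the remaining disparities. But that system becomes arbitrarily ill-conditioned as groups become similar, and the correction must keep every decision probability in $[0,1]$.

Blum, Stangl and Vakilian optimize group-aware policies under Equal Opportunity. They end with three harder settings: group-blind policies, Equalized Odds, and overlapping groups. They give discouraging examples for the first two and leave the third open. We impose all three at once and ask when a pre-existing pipeline can meet them, and at what cost.

### 1.1 Our Results

We keep the tests fixed and allow the policy to remember earlier results.

**Robustness implies exact fairness.** Let $\delta_\rho$ be the least error of a group-blind policy, with no fairness constraint, when each result is erased with probability $\rho$. Let $\delta_{\rm fair}$ be the least error of a group-blind policy that sees all results and satisfies Equalized Odds exactly. Theorem 3.1 shows that every pipeline with $m$ groups has

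$$\delta_{\rm fair}\le (44/\rho)^{2m-2}\,\delta_\rho .$$

The bound does not depend on the number of tests or on how close the groups are. The factor cannot be reduced below $\rho^{-(2m-2)}$ (Theorem 3.4).

**The price of fairness.** If pass probabilities are bounded away from $0$ and $1$, any achievable error $\delta$ can be made exactly fair at error $\delta\cdot O(1+\log(1/\delta)/m)^{2m-2}$ (Theorem 4.2). If every test separates qualified from unqualified applicants by a margin $\gamma$, the worst-case number of tests needed for error $\delta$ and disparity $\epsilon\ge0$ is

$$\Theta\!\left(\frac{\log(1/\delta)+\min\{m,\log(1/\epsilon)\}}{\gamma^2}\right)$$

(Theorem 4.4). Under exact fairness, group-blindness therefore costs $\Theta(1/\gamma^2)$ tests per group.

**Optimization.** For any binary pipeline, we compute group-blind policies that approximate the best precision and recall, among policies interviewing a non-negligible fraction of applicants. They satisfy the fairness constraints exactly, even for overlapping groups. The running time is polynomial in the numbers of tests and applicant types (Corollary 5.3).

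**The role of memory.** Memoryless group-blind policies can be useless however many tests there are, and optimizing them is NP-hard in a strong sense (Theorem 6.1). Four bits of memory suffice for exact Equalized Odds with arbitrarily small error, given enough tests of positive margin (Theorem 6.2).

### 1.2 Related Work

Fairness under sequential composition was studied by Bower et al. [B+17] and by Dwork, Ilvento and Jagadeesan [DIJ20]. Our model is that of [BSV22], whose policies are memoryless. Their group-blind dynamic program is exponential in the number of groups, and we return to it in Section 6.1. Cohen, Lipton and Mansour [CLM20] study repetitions of one test and prove that a common threshold cannot equalize error rates across noise levels. For general classification, group-blind methods such as [A+18, HZ24] enforce fairness up to a tolerance.

In statistics, a test whose acceptance probability is constant over a composite hypothesis is called *similar* [Lin68]. With unboundedly many identically distributed samples, such exactness can come from two-stage sampling [Ste45] or Bernoulli factories [KO94]. Here there are finitely many tests, all of which may differ, and each is observed once.

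The closest structural result is the splitting theorem of Lovitz and Petrov [LP23]. It implies that the qualified and unqualified outcome distributions span independent subspaces once each qualified–unqualified pair differs on $2m-1$ tests. That gives a fair policy with positive advantage, but no bound on the advantage. Our Lemma 3.3 is a quantitative statement of this kind. The condition-number bounds of Gordon et al. [G+24] require all components to be separated. We need no separation between components with the same label.

Two of our tools have direct precedents. Lemma 3.2 repeatedly subtracts the smallest surviving marginal. Kwon et al. [KECM23] and Feng et al. [FFYZ26] use this recursion to bound total variation distance, with a loss that grows with the dimension and the alphabet. We prove a pointwise form with no dependence on the alphabet, and then remove the dimension by random blocking.

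Our algorithm uses the stage-by-stage $\ell_1$ sparsification with which Bhattacharyya et al. [BCFM26] estimate total variation distance. We turn the sparsifiers into a policy with exactly prescribed rates, using promised continuation values as in repeated games [APS90].

### 1.3 Roadmap

Section 2 gives the model and examples. Section 3 proves the main theorem, and Section 4 derives the price of fairness from it. Section 5 gives the algorithm. Section 6 treats restricted memory and intersectionality. Deferred proofs are in the appendix.

## 2 Preliminaries

### 2.1 Definitions

**Definition 2.1 (Pipeline).** A pipeline has $k$ tests, where test $j$ has a finite outcome set $\Omega_j$. Each applicant has a *type*, which lies in a nonempty set $Q$ of qualified types or a nonempty set $U$ of unqualified types. The results of type $g$ follow a known product distribution $P_g=\prod_j P_g^j$ on $\Omega=\prod_j\Omega_j$. We write

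$$M=|Q|+|U|,\qquad d=M-2,$$

and assume $d\ge1$. For *binary* tests, $\tau_g^j$ is the probability that type $g$ passes test $j$.

A pipeline with $m$ groups has one qualified and one unqualified type per group, so $d=2m-2$.

**Definition 2.2 (Policy).** A group-blind policy, or simply a *policy*, is a function $f:\Omega\to[0,1]$ giving the probability of an interview. Its *rate* on type $g$ is $P_gf=\sum_xP_g(x)f(x)$. Its *error* is

$$\max\Big\{\max_{g\in Q}(1-P_gf),\ \max_{h\in U}P_hf\Big\}.$$

A policy for binary tests is *memoryless* if $f(x)=\prod_j\pi^j_{x_j}$ for promotion probabilities $\pi_0^j,\pi_1^j\in[0,1]$.

As in [BSV22], the tests before the interview have negligible cost. A policy may therefore postpone its decision to the last stage.

**Definition 2.3 (Fairness [HPS16]).** A policy satisfies *Equal Opportunity* if its rate is constant on $Q$, and *Equalized Odds* if its rate is also constant on $U$. Its *disparity* is the largest difference between the rates of two types with the same label.

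**Definition 2.4 (Erasures).** A *$\rho$-erasure policy* is a family of policies $(\varphi_E)_{E\subseteq[k]}$ in which $\varphi_E$ ignores the tests in $E$. Its rate on $g$ is $\mathbb E[P_g\varphi_E]$, where $E$ contains each test independently with probability $\rho$.

For a function $\mu$ on a finite set, we write $\|\mu\|=\sum_x|\mu(x)|$ and $\mu_\pm=\max(\pm\mu,0)$.

### 2.2 Formal Problem Statement and Illustrative Examples

Let $\delta_\rho$ be the least error of a $\rho$-erasure policy, so that $\delta_0$ is the unconstrained optimum. Let $\delta_{\rm fair}$ be the least error of a policy satisfying Equalized Odds. A coin flip shows that $\delta_{\rm fair}\le1/2$. We want to bound $\delta_{\rm fair}$ and to find good fair policies efficiently.

When the tests are identical and binary, we write $F(p)$ for a policy's rate at pass probability $p$. This is a polynomial of degree at most $k$.

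**Without memory, more tests need not help.** Take identical tests and two groups. Qualified applicants pass with probabilities $0.9$ and $0.8$, and unqualified applicants with probabilities $0.1$ and $0.2$. For a memoryless policy, $F$ is a product of nonnegative affine functions, so it is either constant or strictly log-concave on $(0,1)$. Equalized Odds forces critical points in both $(0.1,0.2)$ and $(0.8,0.9)$. Hence $F$ is constant, whatever $k$ is.

**With memory, three tests help.** In the same example, interview an applicant who passes $0,1,2,3$ of three tests with probability $\frac{19}{56},0,1,\frac{37}{56}$, respectively. Then $F(0.9)=F(0.8)=0.725$ and $F(0.1)=F(0.2)=0.275$.

**The product structure matters.** Suppose we allowed a qualified type with distribution $(1-\xi)P_g+\xi P_h$, where $g\in Q$, $h\in U$ and $\xi>0$. Equal Opportunity would force $P_gf=P_hf$. Then $\delta_{\rm fair}=1/2$, although $\delta_\rho$ could be arbitrarily small.

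## 3 Achieving Equalized Odds from Robustness to Missing Results

We prove a stronger statement than the one in the introduction. One policy can reproduce exactly the rates of one given policy on $Q$ and of another on $U$.

**Theorem 3.1 (Robustness Implies Exact Fairness).** *Let $0<\rho\le1$ and $K=(44/\rho)^d$. Suppose some $\rho$-erasure policy has rate at least $1-\alpha$ on every qualified type and at most $\beta$ on every unqualified type. Let $f_1,f_0$ be any policies with*

$$K\alpha\le f_1\le1-K\alpha,\qquad K\beta\le f_0\le1-K\beta .$$

*Then there is a policy $f$ such that $P_gf=P_gf_1$ for all $g\in Q$ and $P_hf=P_hf_0$ for all $h\in U$. In particular,*

$$\delta_{\rm fair}\le(44/\rho)^d\,\delta_\rho .$$

By duality, the obstacle to fairness is a *signed* combination of qualified distributions that overlaps heavily with a signed combination of unqualified ones. Cancellation can make such a combination arbitrarily small relative to its coefficients. We must therefore locate its mass relative to its own norm.

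### 3.1 Signed Mixtures of Product Distributions

The first lemma dominates a signed mixture by a sum of terms, each of which follows one of the original distributions outside a few coordinates.

**Lemma 3.2 (Domination).** *Let $P_1,\dots,P_r$ be product distributions on a finite set $Y_1\times\dots\times Y_n$, and let $\mu=\sum_gc_gP_g$ with real $c_g$. For each $T\subseteq[n]$ with $|T|<r$, there are functions $w_T\ge0$ and $g_T\in[r]$ of $y_T$ such that $\|w_T\|\le2^{|T|}\|\mu\|$ and*

$$|\mu(y)|\le\sum_{|T|<r}\mu_T(y),\qquad\text{where }\ \mu_T(y):=w_T(y_T)\prod_{j\notin T}P^j_{g_T(y_T)}(y_j).$$

*Proof.* Fix $y$ and any $T\subseteq[n]$. Scan the coordinates in order, keeping a set of survivors that starts as $S_1=[r]$. At coordinate $j$, put

$$\ell_j=\min_{g\in S_j}P_g^j(y_j).$$

If $j\in T$, delete the least index attaining this minimum to obtain $S_{j+1}$. Otherwise let $S_{j+1}=S_j$. If no survivors remain, put $\ell_j=0$ and keep the set empty.

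The value $\ell_j$ depends on $T$ only through $T\cap[j-1]$. Expanding $P_g^j(y_j)=\ell_j+(P_g^j(y_j)-\ell_j)$ successively for $j=1,\dots,n$ therefore gives

$$P_g(y)=\sum_{T\subseteq[n]}\ \prod_{j\notin T}\ell_j\ \prod_{j\in T}\big(P_g^j(y_j)-\ell_j\big).\tag{1}$$

If $|T|\ge r$, then $g$ is deleted at some $j\in T$, and the factor at that coordinate is zero. So only sets with $|T|<r$ contribute.

Fix such a $T$. The survivor sets depend only on $y_T$, and at least one index survives to the end. Call the least such index $g_T(y_T)$. It belongs to every $S_j$, so

$$0\le\ell_j\le P^j_{g_T(y_T)}(y_j)\quad\text{for all }j.$$

Define

$$w_T(y_T)=\Big|\sum_gc_g\prod_{j\in T}\big(P_g^j(y_j)-\ell_j\big)\Big|.$$

Multiplying (1) by $c_g$, summing over $g$ and taking absolute values gives the pointwise bound.

It remains to bound $\|w_T\|$. Since each $P_g$ is a product distribution,

$$w_T(y_T)=\Big|\sum_z\mu(z)\prod_{j\in T}\big(\mathbf 1[z_j=y_j]-\ell_j\big)\Big|.$$

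Once the earlier coordinates of $y_T$ are fixed, $S_j$ is fixed and nonempty, so $\sum_{y_j}\ell_j\le1$. Hence $\sum_{y_j}|\mathbf 1[z_j=y_j]-\ell_j|\le2$. Summing over the coordinates of $y_T$ from last to first gives $\|w_T\|\le2^{|T|}\|\mu\|$. ∎

Applied to single tests, the lemma would produce about $k^{r-1}$ terms. But its bound does not depend on the sizes of the $Y_j$, so we can apply it to a few large random blocks of tests. Ignoring some of those blocks is the same as erasing tests at random.

**Lemma 3.3 (Small Overlap).** *Under the erasure hypothesis of Theorem 3.1, every $a\in\operatorname{span}\{P_g:g\in Q\}$ and $b\in\operatorname{span}\{P_h:h\in U\}$ satisfy*

$$\sum_x\min\{|a(x)|,|b(x)|\}\le K\big(\alpha\|a\|+\beta\|b\|\big).$$

*Proof.* Let $n=\lceil d/\rho\rceil\le2d/\rho$. Assign each test independently to one of $n$ blocks, uniformly at random. Every type is a product distribution over the blocks, where an empty block has a single outcome.

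For each assignment, Lemma 3.2 gives $|a|\le\sum_Ta_T$ and $|b|\le\sum_{T'}b_{T'}$, with $|T|\le|Q|-1$ and $|T'|\le|U|-1$. The minimum is subadditive in each nonnegative argument, so

$$\sum_x\min\{|a|,|b|\}\le\sum_{T,T'}\sum_x\min\{a_T,b_{T'}\}.\tag{2}$$

Since $|T|+|T'|\le d$, the number of pairs is at most

$$\sum_{i\le d}\binom{2n}{i}\le(2en/d)^d\le(4e/\rho)^d.$$

Fix a pair $(T,T')$. Each test falls into a block of $T\cup T'$ independently, with probability $|T\cup T'|/n\le\rho$. Enlarge this set of tests by further independent choices to a set $E$ that contains each test independently with probability exactly $\rho$.

Let $(\varphi_E)$ be the given erasure policy. Since $0\le\varphi_E\le1$,

$$\min\{a_T,b_{T'}\}\le(1-\varphi_E)\,a_T+\varphi_E\,b_{T'}.$$

The function $\varphi_E$ ignores the blocks in $T$. Summing first over the other blocks gives

$$\sum_x(1-\varphi_E)\,a_T=\sum_{y_T}w_T(y_T)\,P_{g_T(y_T)}(1-\varphi_E)\le2^d\|a\|\sum_{g\in Q}P_g(1-\varphi_E).$$

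The expectation of the right side is at most $2^d|Q|\alpha\|a\|\le4^d\alpha\|a\|$, because $|Q|\le d+1\le2^d$. In the same way, the expectation of $\sum_x\varphi_Eb_{T'}$ is at most $4^d\beta\|b\|$.

The left side of (2) is not random. Taking expectations in (2) and using $16e<44$ proves the lemma. ∎

### 3.2 From Small Overlap to a Fair Policy

*Proof of Theorem 3.1.* The set $\mathcal R\subseteq\mathbb R^M$ of rate vectors of policies is compact and convex. Let $v$ be the desired rate vector. By the separating hyperplane theorem, it suffices to show that $\langle c,v\rangle\le\max_{u\in\mathcal R}\langle c,u\rangle$ for every $c\in\mathbb R^M$.

Put $a=\sum_{g\in Q}c_gP_g$ and $b=\sum_{h\in U}c_hP_h$. The maximum equals $\|(a+b)_+\|$. Checking signs shows that, pointwise,

$$(a+b)_+\ge a_++b_+-\min\{|a|,|b|\}.$$

By Lemma 3.3,

$$\begin{aligned}
\|(a+b)_+\|&\ge(1-K\alpha)\|a_+\|-K\alpha\|a_-\|+(1-K\beta)\|b_+\|-K\beta\|b_-\|\\
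&\ge\sum_xa(x)f_1(x)+\sum_xb(x)f_0(x)=\langle c,v\rangle .
\end{aligned}$$

Thus $v\in\mathcal R$.

For the last claim, if $K\delta_\rho\le1/2$, take $f_1\equiv1-K\delta_\rho$ and $f_0\equiv K\delta_\rho$. Otherwise a coin flip suffices. ∎

**Remark 1.** Lemma 3.3 also gives $\|a+b\|\ge(1-2K\delta_\rho)(\|a\|+\|b\|)$. So two families of product distributions that can be told apart reliably under erasures have almost mutually singular *linear spans*, however degenerate each family is.

### 3.3 The Factor Is Optimal

**Theorem 3.4 (Lower Bound).** *For all sizes $|Q|,|U|$, all $\rho\in(0,1]$ and all $\xi\in(0,1/2)$, there is a binary pipeline with $\delta_{\rm fair}=1/2$ and $\delta_\rho\le\rho^d/2+\xi$. Hence the factor in Theorem 3.1 cannot be less than $\rho^{-d}$.*

*Proof.* Use $k=d$ identical tests. Give the qualified types distinct pass probabilities in $[1-\xi,1]$, and the unqualified types distinct pass probabilities in $[0,\xi]$. Following the first unerased result, or flipping a coin if there is none, has error at most $\rho^d/2+\xi$.

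Under Equalized Odds, Rolle's theorem gives $F'$ at least $(|Q|-1)+(|U|-1)=d$ distinct zeros. Its degree is less than $d$, so $F$ is constant and the error is at least $1/2$. ∎

## 4 The Price of Exact Fairness: Error and Number of Tests

We now derive bounds that do not mention erasures. All tests in this section are binary.

Fix $g\in Q$ and $h\in U$. For $S\subseteq[k]$, let $P_g^S$ denote the marginal on $S$, and define the *overlap* and *affinity*

$$O_S=\sum_x\min\{P_g^S(x),P_h^S(x)\},\qquad A_S=\sum_x\sqrt{P_g^S(x)P_h^S(x)}=\prod_{j\in S}A_j .$$

We use the standard inequalities

$$O_S\le A_S,\qquad A_S^2\le O_S(2-O_S)\le2O_S,\qquad O_S\,O_{[k]\setminus S}\le O_{[k]}.\tag{3}$$

The middle one is Cauchy–Schwarz, and the other two hold term by term.

**Observation 4.1.** $\delta_\rho\le(d+1)\max_{g\in Q,h\in U}\mathbb E\,O_{[k]\setminus E}$.

*Proof.* Output the label of a type with maximum likelihood on the unerased tests. A mistake requires some type of the other label to have likelihood at least that of the true type. For each of the at most $d+1$ such types, this has probability at most the overlap. ∎

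### 4.1 The Price in Error

A pipeline of noisy tests can be very accurate only by accumulating evidence from many tests. This makes it robust to erasures automatically.

**Theorem 4.2 (Polylogarithmic Price for Noisy Tests).** *Suppose all pass probabilities of unqualified types lie in $[\eta,1-\eta]$, where $\eta>0$. If some policy has error at most $\delta\in(0,1/2]$, then*

$$\delta_{\rm fair}\le\delta\left(\frac{2000}{\eta}\Big(1+\frac{\ln(1/\delta)}{d}\Big)\right)^{d}.$$

*Conversely, for all $k\ge d\ge1$ there is a pipeline with $d+2$ types and $\eta=1/2$ in which error $\delta=2^{-k}$ is achievable but*

$$\delta_{\rm fair}\ge\frac\delta4\Big(\frac{\log_2(1/\delta)}{d}\Big)^d .$$

Thus the power of the logarithm is optimal as a function of the number of types. The proof is in Appendix A.

### 4.2 The Price in Tests

**Corollary 4.3.** *If $\sum_j(\tau_g^j-\tau_h^j)^2\ge\Delta$ for all $g\in Q$ and $h\in U$, then $\delta_{\rm fair}\le176^d\,e^{-\Delta/4}$.*

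*Proof.* We have $O_{\{j\}}=1-|\tau_g^j-\tau_h^j|$, so (3) gives $1-A_j\ge(\tau_g^j-\tau_h^j)^2/2$. With $\rho=1/2$,

$$\mathbb E\,O_{[k]\setminus E}\le\prod_j\frac{1+A_j}{2}\le e^{-\Delta/4}.$$

Apply Observation 4.1 and Theorem 3.1, using $d+1\le2^d$. ∎

Say that a pipeline has *margin* $\gamma$ if $\tau_g^j-\tau_h^j\ge\gamma$ for all $j$, all $g\in Q$ and all $h\in U$.

**Theorem 4.4 (Number of Tests).** *Let $m\ge2$, $0<\gamma\le1/4$, $0<\delta\le1/8$ and $0\le\epsilon\le1$. Let $k^*$ be the least $k$ such that every $k$-test pipeline with $m$ groups and margin $\gamma$ has a policy with error at most $\delta$ and disparity at most $\epsilon$. Then, with absolute constants and $\ln(1/0)=\infty$,*

$$k^*=\Theta\!\left(\frac{\ln(1/\delta)+\min\{m,\ln(1/\epsilon)\}}{\gamma^2}\right).$$

*Proof.* **Upper bound.** By Corollary 4.3, any $k\ge(42m+4\ln(1/\delta))/\gamma^2$ gives error at most $\delta$ and disparity zero. Alternatively, by Hoeffding's inequality, a threshold on the number of passes has error, and hence disparity, at most $e^{-\gamma^2k/2}$. Use the better of the two.

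**Lower bound.** Fix $1\le r\le m$ and let $t_i=\gamma(r+i)/(2r)$ for $i\in[r]$. Use identical tests on which group $i$ has pass probability $\frac12+t_i$ when qualified and $\frac12-t_i$ when unqualified. Duplicate groups to reach $m$. The margin is at least $\gamma$.

Take a policy with error at most $\delta$ and disparity at most $\epsilon$, and put $G(z)=F(\frac12+z)-F(\frac12-z)$. Then

$$G(0)=0,\qquad G(t_1)\ge3/4,\qquad|G(t_i)-G(t_1)|\le2\epsilon.$$

Since $|f-\frac12|\le\frac12$, every complex $z$ satisfies

$$|G(z)|\le\big(|\tfrac12+z|+|\tfrac12-z|\big)^k\le(1+4|z|^2)^{k/2}\le e^{2k|z|^2}.$$

Let $I$ be the polynomial of degree less than $r$ that interpolates $G$ at the $t_i$, and let $\omega(z)=\prod_i(z-t_i)$. Hermite's remainder formula gives

$$|I(0)|=|G(0)-I(0)|=\left|\frac1{2\pi\mathrm i}\oint_{|z|=4\gamma}\frac{\omega(0)}{\omega(z)}\,\frac{G(z)}{z}\,dz\right|\le3^{-r}e^{32\gamma^2k}.$$

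The Lagrange weights at $0$ sum to $1$, and their absolute values sum to at most

$$\sum_{i=1}^r\frac{(2r)^{r-1}}{(i-1)!\,(r-i)!}=\frac{(4r)^{r-1}}{(r-1)!}\le(4e)^r\le11^r.$$

Therefore

$$|G(t_1)|\le3^{-r}e^{32\gamma^2k}+2\epsilon\cdot11^r.\tag{4}$$

Take $r=\min\{m,\lfloor\log_{11}(1/(8\epsilon))\rfloor\}$. If $r\ge1$, then (4) gives $32\gamma^2k\ge r\ln3-\ln2\ge0.4r$.

Separately, apply (3) to the instance with $r=1$. This gives

$$2\delta\ge O_{[k]}\ge\tfrac12(1-4\gamma^2)^k\ge\tfrac12e^{-5\gamma^2k},$$

so $15\gamma^2k\ge\ln(1/\delta)$. This second bound absorbs the rounding in the choice of $r$, and it covers the case $r<1$. ∎

**Remark 2.** A group-aware firm needs only $O(\ln(1/\delta)/\gamma^2)$ tests for exact Equalized Odds, since it can threshold and then randomize within each group [HPS16]. So the term $m/\gamma^2$ is the price of blindness. The dependence on $k$ is steep. By (4), with $k\le m/(64\gamma^2)$ tests, every fair blind policy may have true and false positive rates within $e^{-m/2}$ of each other. With $k\ge46m/\gamma^2$ tests, error $e^{-m}$ is always achievable.

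## 5 Pipeline Efficiency: An Approximation Scheme for Any Number of Groups

We now optimize over a given pipeline of binary tests with rational statistics. No accuracy or margin assumption is needed. Policies may flip coins with rational biases.

**High-level description.** The set $\mathcal R$ of rate vectors is a zonotope with $2^k$ generators. We approximate it *from inside* by a zonotope with polynomially many generators. Each point of the smaller set is then achievable exactly, so the approximation costs efficiency but no fairness. The policy carries a vector of promised rates, one per type, and updates the promise after each result.

For a matrix $G$, let $Z(G)=\{Gz:\|z\|_\infty\le1\}$. The next lemma is standard sensitivity sampling (see [LS10]). Appendix B proves it, including the bit complexity.

**Lemma 5.1 (Sparsification).** *Let $W$ be a rational $M\times L$ matrix with nonzero columns, let $1/\eta\ge2$ be an integer, and let $\zeta\in(0,1)$. In time polynomial in the size of $W$, $1/\eta$ and $\log(1/\zeta)$, one can sample a matrix $G$ with $N=\mathrm{poly}(M,1/\eta,\log(1/\zeta))$ columns such that, with probability at least $1-\zeta$,*

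$$(1-\eta)Z(W)\subseteq Z(G)\subseteq Z(W).$$

*Each column of $G$ is a column of $W$ times a rational with $O(\log(LMN/\eta))$ bits.*

**Theorem 5.2 (Exact Implementation of Rates).** *Given $\epsilon\in(0,1)$ and $\lambda\ge1$, a randomized algorithm runs in time polynomial in the input size, $1/\epsilon$ and $\lambda$, and outputs a rational matrix $G_1$. With probability at least $1-2^{-\lambda}$, the polytope $\mathcal R'=\frac12(\mathbf 1+Z(G_1))$ satisfies*

$$(1-\epsilon)\mathcal R+\tfrac\epsilon2\mathbf 1\ \subseteq\ \mathcal R'\ \subseteq\ \mathcal R,$$

*and each rational point of $\mathcal R'$ is exactly the rate vector of an explicit polynomial-time policy that reads the results in order.*

*Proof.* Let $D_{j,x}$ be the diagonal matrix with entries $P_g^j(x)$. Let $Z_j$ be the set of vectors of expectations, one per type, of $[-1,1]$-valued functions of tests $j,\dots,k$. Then $Z_1=2\mathcal R-\mathbf 1$, and

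$$Z_{k+1}=[-1,1]\cdot\mathbf 1,\qquad Z_j=D_{j,0}Z_{j+1}+D_{j,1}Z_{j+1}.$$

Let $G_{k+1}$ be the single column $\mathbf 1$. For $j=k,\dots,1$, obtain $G_j$ by applying Lemma 5.1 to the nonzero columns of $[\,D_{j,0}G_{j+1}\ \ D_{j,1}G_{j+1}\,]$, with $\eta=1/\lceil2k/\epsilon\rceil$ and $\zeta=2^{-\lambda}/k$. The number of columns stays bounded by $N$, and bit lengths grow additively, so the time is polynomial.

Assume that every call succeeds. By induction, $(1-\eta)^kZ_1\subseteq Z(G_1)\subseteq Z_1$, which gives the stated inclusions.

To implement $v\in\mathcal R'$, solve $G_1z=2v-\mathbf 1$ with $\|z\|_\infty\le1$. Randomly round each coordinate of $z$ to $\pm1$, preserving its mean. At stage $j$, use linear programming to find $z^0,z^1$ with entries in $[-1,1]$ such that

$$G_jz=D_{j,0}G_{j+1}z^0+D_{j,1}G_{j+1}z^1.\tag{5}$$

A solution exists by the upper inclusion in Lemma 5.1. On seeing result $x_j$, replace $z$ by a mean-preserving rounding of $z^{x_j}$ to signs. After stage $k$, the state is a single sign. Interview the applicant if it is $+1$.

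By (5) and backward induction, a type-$g$ applicant who enters stage $j$ in state $z$ has expected final sign $(G_jz)_g$. So the rate vector is exactly $v$. Since the state is always a sign vector, each linear program has polynomial size. ∎

Now give each type a positive rational population share $q_g$. For a rate vector $v$, put

$$a(v)=\sum_{g\in Q}q_gv_g,\qquad b(v)=\sum_{g\in Q\cup U}q_gv_g.$$

The fraction interviewed is $b(v)$, *precision* is $a(v)/b(v)$, and *recall* is $a(v)/\sum_{g\in Q}q_g$.

A *fairness specification* is a list of rational linear constraints on $v$ that $\frac12\mathbf 1$ satisfies. Examples include Equal Opportunity, Equalized Odds and demographic parity for any list of possibly overlapping unions of types.

**Corollary 5.3 (Precision and Recall).** *Given a fairness specification and rationals $r,\epsilon\in(0,1)$, one can compute a list of policies in time polynomial in the input size, $1/r$, $1/\epsilon$ and $\lambda$. With probability at least $1-2^{-\lambda}$:*

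1. *Every listed policy meets the specification exactly.*
2. *For every policy that meets the specification and interviews at least an $r$ fraction of applicants, some listed policy has at least $1-\epsilon$ times both its precision and its recall.*

*Proof.* Apply Theorem 5.2 with $\epsilon'=\epsilon r/4$. For each multiple $B\le2$ of $\epsilon'$, maximize $a(v)$ over the points $v\in\mathcal R'$ that meet the specification and have $b(v)\le B$. List a policy for each feasible program.

Let $v^*$ be the rate vector of a competing policy. The point $(1-\epsilon')v^*+\frac{\epsilon'}2\mathbf 1$ lies in $\mathcal R'$, and it meets the specification by convexity. It is feasible for some $B\le b(v^*)+3\epsilon'/2\le(1+\epsilon/2)b(v^*)$. The solution $v$ for that $B$ has $a(v)\ge(1-\epsilon/4)a(v^*)$. Both guarantees follow. ∎

In particular, the best listed policy is a $(1-\epsilon)$-approximation, against these competitors, for any nonnegative linear combination of precision and recall.

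## 6 Alternate Models

### 6.1 Screening Processes Without Memory

A memoryless policy has only $2k$ parameters, while a general policy has $2^k$. Even so, the memoryless problem is the harder one.

**Theorem 6.1 (Hardness Without Memory).** *Fix rationals $q,\epsilon\in(0,1)$. Consider binary pipelines with seven groups, each having a $q$ fraction of qualified members. Assume that, within each group, every test is passed more often by qualified than by unqualified applicants. It is NP-hard to distinguish the following cases.*

- *Some memoryless policy satisfies Equalized Odds with precision $1$ and recall at least $1-\epsilon$.*
- *Every memoryless policy with positive recall that satisfies Equal Opportunity has precision at most $q/(1-\epsilon)$.*

The proof is in Appendix C. Note that ignoring all tests already gives precision $q$.

**Remark 3.** Appendix D of [BSV22] states an FPTAS for memoryless group-blind Equal Opportunity with a constant number of groups. Its dynamic program records only rounded bounds on the rates. By Theorem 6.1, no such scheme can guarantee *exact* Equal Opportunity for seven groups unless P = NP.

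### 6.2 Screening Processes with Bounded Memory

A *$w$-state policy* carries one of $w$ states between stages. Its randomized transition depends only on the stage, the current state and the current result. Its randomized decision depends only on the final state.

**Theorem 6.2 (Four Bits Suffice).** *For all $m$, $\gamma>0$ and $\delta\in(0,1/2)$ there is a $k_0$ with the following property. Every binary pipeline with $m$ groups, margin $\gamma$ and at least $k_0$ tests has a $12$-state policy with rate exactly $1-\delta$ on $Q$ and exactly $\delta$ on $U$.*

Appendix C gives an explicit construction. It uses more tests than Theorem 4.4 requires.

### 6.3 Intersectionality

When groups overlap, take the types to be their intersections, split by label. A policy whose rate is constant on $Q$ and on $U$ satisfies Equalized Odds for every mixture of types. It therefore protects every group formed from these intersections, including groups identified later, and it stays fair when population shares change.

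With $s$ binary attributes there may be $2^s$ intersections. Theorem 4.4 shows that exact fairness on all of them can require $\Omega(2^s/\gamma^2)$ tests. The exponential growth that [BSV22] raise as a computational concern is therefore also an information-theoretic barrier.

## 7 Conclusions

A pipeline that remains accurate enough when some results go missing can be made exactly fair without changing a test or asking for group membership. We determined the worst-case cost of doing so, in error and in tests, and gave an efficient way to find near-optimal policies. The number of groups limits what any blind policy can do, while the further obstacles caused by memorylessness can be removed.

Two limitations matter in practice. Exactness is relative to the given test statistics and to conditional independence. Also, a fair policy may have to treat a better record less favorably than a worse one. This is unavoidable in the example of Section 2.2, where every nonconstant monotone policy has strictly increasing $F$. It remains open to characterize the pipelines that admit good monotone fair policies, and to extend Corollary 5.3 to costly tests with early rejection.

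## A Proofs from Section 4

*Proof of Theorem 4.2.* **Upper bound.** Put $L=\ln(1/\delta)$ and $\rho=\eta d/(2(d+L))$. Fix $g\in Q$ and $h\in U$, and write $O=O_{[k]}$. A policy with error at most $\delta$ certifies that $O\le2\delta$.

The noise assumption gives $A_j\ge\sqrt\eta$. So $z_j=A_j^{-2}$ lies in $[1,1/\eta]$, and $z_j-1\le z_j\ln z_j\le(\ln z_j)/\eta$. By (3),

$$\begin{aligned}
\mathbb E\,O_{[k]\setminus E}&\le O\cdot\mathbb E[1/O_E]\le2O\cdot\mathbb E[A_E^{-2}]=2O\prod_j\big(1+\rho(z_j-1)\big)\\
&\le2O\cdot A_{[k]}^{-2\rho/\eta}\le2\,O^{1-2\rho/\eta}\le4\delta\,e^{Ld/(d+L)}\le4e^d\delta .
\end{aligned}$$

Observation 4.1 and Theorem 3.1 now give

$$\delta_{\rm fair}\le4(d+1)e^d\left(\frac{88(1+L/d)}{\eta}\right)^d\delta.$$

Finally, $4(d+1)\le8^d$ and $8\cdot88\cdot e<2000$.

**Lower bound.** Use $k$ identical tests and one unqualified type, with pass probability $1/2$. The $d+1$ qualified types fail each test with probabilities $0,\xi,\dots,d\xi$. For small $\xi$, interviewing exactly those who pass every test has error $2^{-k}$.

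Let $\xi\to0$ along any sequence. By compactness, a subsequence of optimal fair policies converges to a policy $f$, with qualified rates tending to some $t$. Write the rate of $f$ at failure probability $u$ as

$$H(u)=\sum_{i=0}^k\phi_i\binom ki u^i(1-u)^{k-i},$$

where $\phi_i$ is the average of $f$ over outcomes with $i$ failures.

Each approximating rate polynomial takes a common value at $d+1$ distinct points, and these points tend to $0$. By repeated use of Rolle's theorem, $H-t$ and its first $d$ derivatives vanish at $0$. Comparing lowest-order terms gives $\phi_0=\dots=\phi_d=t$. So the limiting error is at least

$$\max\Big\{1-t,\ t\binom kd2^{-k}\Big\}\ge\frac12\binom kd2^{-k}.$$

For small enough $\xi$, therefore, $\delta_{\rm fair}\ge\frac14(k/d)^d2^{-k}$. ∎

## B Proofs from Section 5

*Proof of Lemma 5.1.* Let $w_1,\dots,w_L$ be the columns of $W$. The support function of $Z(W)$ is $h(u)=\sum_i|\langle w_i,u\rangle|$, which is a norm on the column span $V$. Compute $s_i=\max\{\langle w_i,u\rangle:h(u)\le1\}$ by linear programming.

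By Auerbach's lemma, $(V,h)$ has a basis of unit vectors $u_l$ in which every unit vector has coordinates in $[-1,1]$. Hence $s_i\le\sum_l|\langle w_i,u_l\rangle|$, and so $\sum_is_i\le M$. Put

$$p_i=\frac{\lceil Ls_i\rceil}{\sum_l\lceil Ls_l\rceil}\ge\frac{s_i}{2M}.$$

Draw $i_1,\dots,i_N$ independently from $p$, and let

$$\tilde h(u)=\frac1N\sum_l\frac{|\langle w_{i_l},u\rangle|}{p_{i_l}}.$$

When $h(u)=1$, the summands have mean $1$ and lie in $[0,2M]$.

Let $\xi=\eta/6$, and take a $\xi$-net of the unit sphere of $(V,h)$ with at most $(3/\xi)^M$ points. By Hoeffding's inequality, $|\tilde h-1|\le\xi$ on the whole net, except with probability $2(3/\xi)^Me^{-N\xi^2/(2M^2)}$. This is at most $\zeta$ for some $N$ of the stated size.

Since $\tilde h$ is a seminorm, its maximum on the sphere is then at most $(1+\xi)/(1-\xi)\le1+3\xi$. Its minimum is at least $1-\xi-\xi(1+3\xi)\ge1-3\xi$.

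Let $G$ have columns $w_{i_l}/(Np_{i_l}(1+\eta/2))$. Its support function lies between $(1-\eta)h$ and $h$, which gives both inclusions. The bit bound follows from the formula for $p_i$. ∎

## C Proofs from Section 6

*Proof of Theorem 6.1.* We reduce from Exact Cover [Kar72], which asks whether some of the given sets $S_1,\dots,S_s$ partition $[n]$. Six groups will force each test to be either ignored or enforced. The seventh will check the cover.

**Construction.** Let $k=3(s+1)$, $N=\lceil4k/\epsilon\rceil$ and $B=2(N+1)^2$. Define two triples in $(0,1]^3$:

$$\begin{aligned}
u&=\tfrac1B\big(N(2N+1),\ N(2N+1),\ B\big),\\
v&=\tfrac1B\big((N+1)(2N+1),\ (N+1)(2N+1),\ 2N^2\big).
\end{aligned}$$

They have the same sum and the same product $\kappa$, and $1-4/N\le\kappa\le1-1/B$. They differ as multisets, so their second elementary symmetric polynomials satisfy $e_2(u)\ne e_2(v)$.

Let $p_1<\dots<p_n$ be the first $n$ primes above $nB$. They are polynomially bounded, so they can be found in polynomial time. Put

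$$r_l=1-\frac1{p_l},\qquad w_0=\prod_{l=1}^nr_l^{-1},\qquad w_i=\prod_{l\in S_i}r_l\quad(1\le i\le s).$$

Since $\prod_lr_l\ge1-1/B\ge\kappa$, we have $0<\kappa w_i\le1$ for all $i$.

There is a test $(i,c)$ for each $0\le i\le s$ and $c\in\{0,1,2\}$. Its qualified pass probabilities are:

- for groups 1–3, the entries of $u$, cyclically shifted by $c$;
- for groups 4–6, the entries of $v$, cyclically shifted by $c$;
- for group 7, $\kappa w_i$ if $c=0$, and $1$ otherwise.

Unqualified applicants never pass test $(0,0)$. They pass every other test with $1-\epsilon/k$ times the qualified probability for their group.

**Case 1: an exact cover $J$ exists.** Require a pass on all three tests for each $i\in J\cup\{0\}$, and ignore the other tests. Since $w_0\prod_{i\in J}w_i=1$, every group has true positive rate $\kappa^{|J|+1}\ge1-\epsilon$. Every false positive rate is zero.

**Case 2: no exact cover exists.** Take a memoryless Equal Opportunity policy with positive recall. At a given test, write $\Delta=\pi_1-\pi_0$. An applicant with pass probability $\tau$ is promoted with probability $\pi_0+\Delta\tau$, which is positive for every qualified type. Because $u$ and $v$ have equal sums and products,

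$$\prod_{l=1}^3(\pi_0+\Delta u_l)-\prod_{l=1}^3(\pi_0+\Delta v_l)=\pi_0\Delta^2\big(e_2(u)-e_2(v)\big).$$

So the ratio of the two products is at least $1$ at every test, or at most $1$ at every test. Equal Opportunity on groups 1–6 makes these ratios multiply to $1$. Hence $\pi_0\Delta^2=0$ at every test.

Call a test *enforced* if $\Delta\ne0$. An enforced test has $\pi_0=0$ and promotes with probability $\pi_1\tau$. Any other test promotes everyone with the same probability.

Suppose that $(0,0)$ is enforced. Let $n_l$ count the $i\ge1$ for which $(i,0)$ is enforced and $l\in S_i$. Equating the rates of groups 1 and 7 shows that

$$\prod_lr_l^{\,n_l-1}$$

is a product of integer powers of entries of $u$. Thus its numerator and denominator, in lowest terms, have no prime factor above $B$.

Since there is no exact cover, some $n_l\ne1$. Take the largest such $l$. The prime $p_l$ occurs in none of $r_1,\dots,r_{l-1}$, so it occurs in the displayed product with exponent $1-n_l\ne0$. This is a contradiction.

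So $(0,0)$ is not enforced. Every false positive rate is then at least $(1-\epsilon/k)^k\ge1-\epsilon$ times the true positive rate. The precision is at most $q/(q+(1-q)(1-\epsilon))\le q/(1-\epsilon)$. ∎

*Proof of Theorem 6.2.* Let $\xi>0$ be a small number, chosen below.

**A three-state verdict.** Let $c_j$ be the midpoint between $\min_{g\in Q}\tau_g^j$ and $\max_{h\in U}\tau_h^j$. Replace result $x_j$ by a random bit with mean $(1+x_j-c_j)/2$. This bit is $1$ with probability at least $p_+=\frac12+\frac\gamma4$ on $Q$, and at most $p_-=\frac12-\frac\gamma4$ on $U$.

We use a run test, in the spirit of Cover [Cov69]. A block consists of $R=\lceil p_+^{-\ell}\ln(1/\xi)\rceil$ consecutive runs of $\ell$ bits. Its verdict is $V=0$ if some run is all ones, and $V=1$ otherwise. Then $\mathbb E_gV\le\xi$ for $g\in Q$. For large $\ell$, also $\mathbb E_hV\ge1-Rp_-^\ell\ge1-\xi$ for $h\in U$. Three states suffice to compute $V$: current run intact, current run broken, and success found.

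**Exact cancellation.** Take $m^2$ disjoint consecutive blocks, with verdicts $V_{hg}$, ordered first by $h\in U$ and then by $g\in Q$. Define

$$Y_h=\prod_{g\in Q}\big(V_{hg}-\mathbb E_gV_{hg}\big),\qquad H=\prod_{h\in U}\Big(1-\frac{Y_h}{\mathbb E_hY_h}\Big).$$

By independence, $Y_h$ has mean $0$ on every qualified type, and $\mathbb E_hY_h\ge(1-2\xi)^m$. It follows that $H$ has mean exactly $1$ on $Q$ and exactly $0$ on $U$.

All partial products of $Y_h$ lie in $[-\xi,1]$. Put $\xi'=(1-2\xi)^{-m}-1$. Each factor of $H$ lies in $[-\xi',1+\xi']$, so the $i$-th partial product of $H$ lies in

$$I_i=\big[-\xi'(1+\xi')^{i-1},\ (1+\xi')^i\big].$$

Choose $\xi$ so small that $I_m\subseteq[-\delta,1+\delta]$. Then $\delta+(1-2\delta)H\in[0,1]$, and interviewing with this probability gives the required rates.

**Memory.** After each multiplication, randomly round the partial product to an endpoint of its interval above, preserving its mean. Given the type, each new factor is independent of the past, so all expectations are unchanged. The current $Y_h$ and the partial product of $H$ then take one bit each. Together with the verdict, this gives $2\cdot2\cdot3=12$ states. ∎
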